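\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\DIDM}{\text{DID}_{\text{M}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal rates for switchers' treatment effects\\ when stable groups are scarce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity-robust difference-in-differences estimators use groups with a stable treatment as controls. With a many-valued or continuous treatment, few or no groups may be stable. We find the minimax rate for the switchers' average effect, jointly in the numbers of groups $G$, periods $T$, and treatment values. We assume independent groups, no dynamic effects, strong exogeneity and common trends at every dose, dose-response functions with $k$ bounded derivatives, bounded variances, and conditional treatment densities bounded above and below. With a continuous treatment and a fixed $T$, the rate is $G^{-1/3}$ for every $k$, up to a power of $\log G$ that we determine. In long panels, groups returning to an earlier dose can replace stable groups. Up to logarithms, $G^{1/(2k+2)}$ periods are then necessary and sufficient for a uniform $G^{-1/2}$ rate, and $G^{1/(2k+6)}$ periods if the treatment is stationary.
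\end{abstract}

\textbf{Keywords:} difference-in-differences, non-binary treatment, stayers, minimax rates.

\medskip
\textbf{JEL Codes:} C14, C21, C23

\section{Introduction}

Two-way fixed effects regressions may weight some treatment effects negatively. To avoid this, de Chaisemartin and D'Haultf\oe uille (2020), hereafter CDH, propose the $\DIDM$ estimator. It compares the groups whose treatment changes between two consecutive dates to ``stable'' groups, which start from the same dose and keep it. Such controls are hard to find when the treatment is a price, a tariff, or a temperature. For many-valued treatments, CDH suggest merging doses into bins, as they do in their application to newspapers. This paper asks how precise any estimator can be in that situation, under the identifying assumptions of CDH.

\medskip
We consider $G$ independent groups, $T$ periods, and a treatment taking $K+1$ values, with $K=\infty$ if it is continuous. Like CDH, we rule out dynamic effects and impose strong exogeneity and common trends at every dose. We add three regularity conditions. Each group's dose-response function has $k$ bounded derivatives, outcomes have bounded variances, and the treatment's density given its past is bounded above and below. A group's response may depend on its treatment path in any way, and its errors may have any serial correlation. We show that the minimax root mean squared error for the parameter targeted by $\DIDM$ is of order
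\begin{equation}\label{eq:intro}
\frac{1}{\sqrt G}+\min\left\{\left(\frac{K}{GT^2}\right)^{1/2},\ \left(\frac{1}{G\,T^{q+1}(\log G)^{q-1}}\right)^{1/3}\right\},\qquad q=\min(k,T-1).
\end{equation}
The upper and lower bounds match up to constants that do not depend on $(G,T,K)$.

\medskip
For short panels, this is mostly a negative result. If $T$ is fixed and the treatment is continuous, the exponent $1/3$ does not improve with smoothness. One more derivative, together with one more period, multiplies the effective sample size by $\log G$. A binned $\DIDM$ already converges at rate $G^{-1/3}$, so its rate can only be improved by logarithms.

\medskip
For long panels, the gains are large. A group that comes back close to a dose it had at another date reveals the trend between the two dates, and its other nearby doses can be used to correct for the remaining gap. We build an estimator from these returns, and show that it attains \eqref{eq:intro}. It converges at rate $G^{-1/2}$ if $K=O(T^2)$, or if $T$ is at least of order $G^{1/(2k+2)}$, even when no group is ever stable. With a stationary treatment, the thresholds become $T^3$ and $G^{1/(2k+6)}$. By contrast, suppose that common trends is only imposed at each group's previous dose, which is all that $\DIDM$ uses. We show that the $G^{-1/2}$ rate then requires $K=O(T)$, or $T$ at least of order $G^{1/2}$.

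\medskip
The closest papers extend $\DIDM$ to continuous treatments. De Chaisemartin et al.\ (2026) obtain efficient $\sqrt G$-consistent estimators under the weaker common trends condition just mentioned, when a positive fraction of groups is stable. De Chaisemartin, D'Haultf\oe uille and Vazquez-Bare (2024) drop stable groups. They obtain identification from groups whose treatment barely changes, and propose a parametric estimator. The use of such near-stayers to estimate time effects appears in Graham and Powell (2012), in a model with finitely many random coefficients. In that model, Sasaki and Ura (2021) and Chen, Jin and Ren (2026) reduce the bias with local polynomials. This requires conditional means to be smooth in the treatments one conditions on, which restricts selection. Our lower bound shows that smoothness of the causal response cannot replace such a restriction.

\medskip
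In view of that literature, a $G^{-1/3}$ rate with two periods is to be expected. To our knowledge, the lower bound at all orders of smoothness, the power of the logarithm, and the dependence on $T$ and $K$ are new. Our estimator localizes an idea of Chamberlain (1992), who uses extra periods to eliminate unit-specific coefficients. With a binary treatment, comparisons across non-consecutive periods also underlie the efficient estimator of Borusyak, Jaravel and Spiess (2024).

\medskip
We state our assumptions in Section \ref{sec:setup} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:upper} constructs an estimator attaining it, and Section \ref{sec:stable} compares it with what stable groups can deliver. All proofs are in the appendix.

\section{Set up}\label{sec:setup}

There are $G\ge3$ groups and $T\ge2$ periods, with one observation per $(g,t)$ cell. The treatment $D_{g,t}$ is rescaled to lie in $\mathcal D=\{0,1/K,\dots,1\}$ for an integer $K\ge1$, or in $\mathcal D=[0,1]$ if $K=\infty$. Let $\mu$ be the uniform probability on $\mathcal D$, let $\bm D_g=(D_{g,1},\dots,D_{g,T})$, and let $\bm D$ collect all the treatments. Potential outcomes $Y_{g,t}(d)$ depend on the current dose only, and one observes $Y_{g,t}=Y_{g,t}(D_{g,t})$. Let
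$$m_{g,t}(d)=E\left(Y_{g,t}(d)\mid\bm D_g\right)$$
be the dose-response function of cell $(g,t)$, computed from a regular conditional distribution.

\begin{hyp}\label{A1}
(Independent groups) Potential outcomes and treatments are independent across groups.
\end{hyp}

\begin{hyp}\label{A2}
(Strong exogeneity and common trends) There are non-random functions $\lambda_t$ such that $m_{g,t}(d)=m_{g,1}(d)+\lambda_t(d)$ for all $g$, $t$, and $d\in\mathcal D$.
\end{hyp}
Assumption \ref{A2} restates Assumptions S6 and S7 in the Web Appendix of CDH. Treatment effects may be nonlinear, and may vary across groups and over time.

\medskip
For a function $f$ on $[0,1]$ with a Lipschitz $(k-1)$th derivative, let $\|f\|_k=\max_{0\le j\le k}\|f^{(j)}\|_\infty$. We fix an integer $k\ge1$ and real numbers $B>0$, $\sigma>0$, and $\kappa>1$.

\begin{hyp}\label{A3}
(Smooth responses, bounded variances) Almost surely, each $m_{g,t}$ extends to a function on $[0,1]$ with $\|m_{g,t}\|_k\le B$, and $V(Y_{g,t}\mid\bm D_g)\le\sigma^2$.
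\end{hyp}
Assumption \ref{A3} restricts how $m_{g,t}(d)$ varies with $d$. It does not restrict how it varies with $\bm D_g$, so groups may select their doses on the basis of their responses.

\begin{hyp}\label{A4}
(Dispersed treatments) For all $(g,t)$, the distribution of $D_{g,t}$ given $(D_{g,s})_{s<t}$ has a density with respect to $\mu$ lying between $1/\kappa$ and $\kappa$.
\end{hyp}
Under Assumption \ref{A4}, a group is stable between two given dates with a probability of order $1/K$. This is the sense in which stable groups are scarce.

\begin{hyp}\label{A5}
(Treatment regimes) There are known dates $1=t_0<t_1<\dots<t_R=T$ such that for every $g$ and $b$, the distribution of $(D_{g,t-1},D_{g,t})$ is the same for all $t\in(t_{b-1},t_b]$.
\end{hyp}
Assumption \ref{A5} always holds with $R=T-1$, and it holds with $R=1$ if the treatment is stationary. It lets us cover both cases, and those in between, with one argument.

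\medskip
Let $S_{g,t}=\sgn(D_{g,t}-D_{g,t-1})$, and let
$$N=\frac1{GT}\sum_{g,\,t\ge2}S_{g,t}\left[m_{g,t}(D_{g,t})-m_{g,t}(D_{g,t-1})\right],\qquad M=\frac1{GT}\sum_{g,\,t\ge2}|D_{g,t}-D_{g,t-1}|.$$
Our target is $\delta=E(N/M)$, with $0/0=0$. Up to the rescaling of the treatment, this is the switchers' causal response $\delta^{SCR}$ of CDH. With a binary treatment, it is their $\delta^S$.

\medskip
Let $U=(GT)^{-1}\sum_{g,\,t\ge2}S_{g,t}(Y_{g,t}-Y_{g,t-1})$ be the before-after analogue of $N$. Adding and subtracting $m_{g,t-1}(D_{g,t-1})$ gives
\begin{equation}\label{eq:decomp}
E(N)=E(U)-\frac1{GT}\sum_{g,\,t\ge2}E\left[S_{g,t}\,(m_{g,t}-m_{g,t-1})(D_{g,t-1})\right].
\end{equation}
The last term is the switchers' counterfactual trend, and it is the difficult part to estimate.

\medskip
Throughout, $c$ and $C$ denote positive constants that depend only on $(k,B,\sigma,\kappa)$. Their values may change from line to line.

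\section{A lower bound}\label{sec:lower}

Let $q=\min(k,T-1)$, $L=(\log G)^{q-1}$, and
\begin{equation}\label{eq:h}
h=\min\left\{\left(\frac K{GRT}\right)^{1/2},\ \left(\frac1{GRT^qL}\right)^{1/3}\right\},\qquad r_R=\frac1{\sqrt G}+\frac RT\,h.
\end{equation}
Then $r_{T-1}$ is of the same order as \eqref{eq:intro}.

\medskip
We say that two data generating processes (DGPs) are \emph{confounded at level $r$} if $\delta\ge r$ under one, $\delta\le-r$ under the other, and the total variation distance between their distributions of the data is at most $1/10$. Under one of them, any estimator then misses the sign of $\delta$ with probability at least $0.45$, so its root mean squared error is at least $r/2$.

\begin{thm}\label{thm:lower}
There is $c>0$ such that the following holds for all $(G,T,K)$.
\begin{enumerate}
\item For all dates $t_0<\dots<t_R$, there are two DGPs with identically distributed groups that satisfy Assumptions \ref{A1}-\ref{A5} and are confounded at level $c\,r_R$.
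\item For every distribution of $\bm D$ compatible with Assumptions \ref{A1} and \ref{A4}, there are two DGPs with that distribution of $\bm D$ that satisfy Assumptions \ref{A1}-\ref{A4} and are confounded at level $c\,r_1$.
\end{enumerate}
\end{thm}
The theorem covers all estimators, linear or not. When $(R/T)h$ exceeds a large multiple of $G^{-1/2}$, our DGPs have i.i.d.\ normal errors, so the slow rate is not due to serial correlation.

\medskip
An informal example conveys the mechanism. Let $T=2$ and $K=\infty$, and suppose that more groups raise their dose than lower it. A common trend raises all outcomes by a small amount $u$. Group $g$ has a linear response, with slope $-u/(D_{g,2}-D_{g,1})$, so its change of dose exactly offsets the trend. This is the thermostat story of Friedman (2003): the policy has an effect, and yet outcomes do not move. The bound on slopes only prevents this for groups whose dose changes by less than a multiple of $u$. There are about $Gu$ of them, and they cannot reveal a trend of size $u$ unless $Gu\times u^2$ is large. Values of $\delta$ of order $G^{-1/3}$ can thus be hidden.

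\medskip
With more periods, one function must offset the trends at all of a group's doses. We show that a smooth function can do so in cell $(g,t)$, unless the \emph{product} of the distances from $D_{g,t}$ to the group's $q$ nearest other doses is of order $u$ or less. A product of $q$ uniform variables is below $u$ with a probability of order $u\log^{q-1}(1/u)$. The power of $u$ does not depend on $q$, which is why smoothness leaves the exponent $1/3$ unchanged. On the other hand, there are about $T^q$ ways of choosing the other doses, which is why smoothness matters in long panels.

\section{An estimator attaining the bound}\label{sec:upper}

Under Assumptions \ref{A2} and \ref{A5}, the trends in \eqref{eq:decomp} telescope within each regime. Hence,
\begin{equation}\label{eq:Phi}
E(N)=E(U)-\frac RT\Phi,\qquad \Phi=\frac1{GR}\sum_{b=1}^R\sum_{g=1}^GE\left[S_{g,t_b}\,(\lambda_{t_b}-\lambda_{t_{b-1}})(D_{g,t_b-1})\right].
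\end{equation}
We estimate $\Phi$ by a regression that pools within-group comparisons. We first describe it when $(R/T)h\ge G^{-1/2}$.

\medskip
Let $\mathcal A=\{t_0,\dots,t_R\}$. For a group $g$ and a tuple $\tau=(t,s_1,\dots,s_n)$ of distinct periods with $t\in\mathcal A$, let $x_i=D_{g,s_i}-D_{g,t}$. We define a \emph{return} as follows.
\begin{itemize}
\item Case 1: the first term attains the minimum in \eqref{eq:h}. Then $n=1$, and $\tau$ is a return if $x_1=0$.
\item Case 2: otherwise. Then $n=q$, and $\tau$ is a return if $\prod_i|x_i|\le h$, $\max_i|x_i|\le1/T$ and, when $q\ge2$,
$$x_2\ne0,\qquad|x_1|\le|x_2|/\log G,\qquad 2|x_i|\le|x_{i+1}|\ \text{ for }2\le i<q.$$
\end{itemize}
Let $\mathcal T_g$ be the set of returns of group $g$. For $\tau\in\mathcal T_g$, let
$$a_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i},\qquad Z_{g,\tau}=Y_{g,t}-\sum_{i=1}^na_iY_{g,s_i}.$$
The $a_i$ are Lagrange interpolation coefficients. Thus, $Z_{g,\tau}$ compares the group's period-$t$ outcome to its outcomes at other dates, interpolated at its period-$t$ dose. This nearly removes the group's own response, and leaves only trends.

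\medskip
Next, split $\mathcal D$ into $J=\min(K+1,\lceil1/h\rceil)$ bins of consecutive values. The bins have equal lengths if $K=\infty$, and cardinalities differing by at most one otherwise. Let $e(t,d)\in\mathbb R^{TJ}$ be the indicator vector of period $t$ and of the bin containing $d$, and let $X_{g,\tau}=X^0_{g,\tau}+X^1_{g,\tau}$, with
$$X^0_{g,\tau}=e(t,D_{g,t})-e(s_1,D_{g,t}),\qquad X^1_{g,\tau}=-\sum_{i=2}^na_i\left[e(s_i,D_{g,s_i})-e(s_1,D_{g,s_i})\right].$$
We regress $Z_{g,\tau}$ on $X_{g,\tau}$, giving the same total weight to all groups that have a return:
$$Q_g=\frac1{|\mathcal T_g|}\sum_{\tau\in\mathcal T_g}X_{g,\tau}X_{g,\tau}',\qquad Q=\sum_gQ_g,\qquad\widehat\theta=Q^+\sum_g\frac1{|\mathcal T_g|}\sum_{\tau\in\mathcal T_g}X_{g,\tau}Z_{g,\tau}.$$
Here $Q^+$ is the Moore-Penrose inverse, and empty averages are zero. Let
\begin{equation}\label{eq:nu}
\nu=\frac1{GR}\sum_{b=1}^R\sum_{g=1}^GS_{g,t_b}\left[e(t_b,D_{g,t_b-1})-e(t_{b-1},D_{g,t_b-1})\right],
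\end{equation}
and let $\widehat\Phi$ be $\nu'\widehat\theta$ truncated to $[-2B,2B]$.

\medskip
When $(R/T)h<G^{-1/2}$, the panel is longer than needed, and we apply the same procedure to shorter sub-panels. For $2\le T'\le T$, let $R'=\lceil R(T'-1)/(T-1)\rceil$. Let $h'$ be given by \eqref{eq:h}, with $(R',T')$ replacing $(R,T)$ everywhere, including in $q$ and $L$. Let $(T_0,R_0,h_0)$ correspond to the smallest $T'$ such that $(R'/T')h'<G^{-1/2}$. Split the regimes into $\lceil R/R_0\rceil$ batches of at most $R_0$ consecutive regimes. For each batch, pick a set $\mathcal A$ of $R_0+1$ periods containing the dates that delimit its regimes, and a set of $T_0$ periods containing $\mathcal A$. Compute the truncated estimator above on those periods, with $(T_0,R_0,h_0)$ replacing $(T,R,h)$, and with the sum over $b$ in \eqref{eq:nu} restricted to the batch. Then $\widehat\Phi$ is $R_0/R$ times the sum of these estimators.

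\medskip
In both situations, $\widehat\delta$ is $(U-(R/T)\widehat\Phi)/M$ truncated to $[-B,B]$, with $\widehat\delta=0$ if $M=0$.

\begin{thm}\label{thm:upper}
There is $C$ such that for all $(G,T,K,R)$ and all DGPs satisfying Assumptions \ref{A1}-\ref{A5},
$$E\left[(\widehat\delta-\delta)^2\right]\le C\,r_R^2.$$
\end{thm}
The estimator uses $k$, $B$, and the dates in Assumption \ref{A5}. It does not use the distribution of the treatments or that of the errors.

\begin{cor}\label{cor}
Under Assumptions \ref{A1}-\ref{A5}, the minimax root mean squared error for $\delta$ lies between $c\,r_R$ and $C\,r_R$. Moreover:
\begin{enumerate}
\item If $T$ is fixed and $K=\infty$, the minimax rate is $(G(\log G)^{q-1})^{-1/3}$. This remains true if the distribution of $\bm D$ is any given one compatible with Assumptions \ref{A1} and \ref{A4}.
\item Along any sequence of $(G,T,K,R)$, the minimax rate is $G^{-1/2}$ if and only if
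$$\min\left\{\frac{KR}{T^3},\ \frac{R^2\sqrt G}{T^{q+3}(\log G)^{q-1}}\right\}=O(1).$$
\end{enumerate}
\end{cor}
Taking $R=T-1$ and $R=1$ in point 2 gives the thresholds in the introduction. For instance, let the treatment be continuous and $k=2$. Up to logarithms, the $G^{-1/2}$ rate takes $G^{1/6}$ periods in the worst case, and $G^{1/10}$ periods with a stationary treatment.

\section{Comparison with estimators based on stable groups}\label{sec:stable}

CDH impose Assumption \ref{A2}, but $\DIDM$ only uses it at each group's previous dose.

\begin{hyp}\label{A6}
(Common trends at the previous dose) There are non-random functions $\ell_t$, with $\|\ell_t\|_k\le2B$, such that $(m_{g,t}-m_{g,t-1})(D_{g,t-1})=\ell_t(D_{g,t-1})$ for all $g$ and $t\ge2$.
\end{hyp}
Assumption \ref{A6} follows from Assumptions \ref{A2} and \ref{A3}. It is a multi-period version of the condition in de Chaisemartin et al.\ (2026).

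\medskip
Form $J=1+\min(K,\lfloor(GT)^{1/3}\rfloor)$ bins as above. Let $\widehat\ell_t(d)$ be the average of $Y_{g,t}-Y_{g,t-1}$ over the groups that are in the bin of $d$ at both $t-1$ and $t$. The binned $\DIDM$ is $\widehat N_0/M$ truncated to $[-B,B]$, where
$$\widehat N_0=\frac1{GT}\sum_{g,\,t\ge2}S_{g,t}\left[Y_{g,t}-Y_{g,t-1}-\widehat\ell_t(D_{g,t-1})\right].$$
When $J=K+1$ and stable groups exist at every dose and date, $\widehat N_0/M$ is the estimator of CDH. Let $\bar h=\min\{(K/(GT))^{1/2},(GT)^{-1/3}\}$ and $\bar r=G^{-1/2}+\bar h$.

\begin{prop}\label{prop}
Consider the DGPs satisfying Assumptions \ref{A1}, \ref{A3}, \ref{A4}, and \ref{A6}.
\begin{enumerate}
\item For every distribution of $\bm D$ compatible with Assumptions \ref{A1} and \ref{A4}, two such DGPs with that distribution are confounded at level $c\,\bar r$.
\item If $T\le G^{1/3}$, the mean squared error of the binned $\DIDM$ is at most $C\bar r^2$.
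\end{enumerate}
\end{prop}
For $T\le G^{1/3}$, binning is therefore rate-optimal under the assumption that $\DIDM$ actually uses. The gap between $\bar r$ and $r_R$ measures the value of the rest of Assumption \ref{A2}. With a continuous treatment, the effective sample size in the cube-root term rises from $GT$ to $GT^{q+1}L$, and to $GT^{q+3}L$ under stationarity.

\section{Conclusion}

We have determined the best rate for the switchers' effect, under the identifying assumptions of CDH, smooth responses, and dispersed treatments. In short panels, binning the treatment is optimal up to logarithms. In long panels, groups that return to earlier doses can restore the parametric rate without any stable group. That gain relies on the absence of dynamic effects, and on common trends at doses other than the previous one. Our results concern rates: we provide neither sharp constants nor a limiting distribution for $\widehat\delta$.

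\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Borusyak, K., Jaravel, X. and Spiess, J. (2024), `Revisiting event-study designs: robust and efficient estimation', \emph{Review of Economic Studies} 91, 3253--3285.

Chamberlain, G. (1992), `Efficiency bounds for semiparametric regression', \emph{Econometrica} 60, 567--596.

Chen, Y., Jin, H. and Ren, Y. (2026), `Local polynomial estimation in irregular correlated random coefficient panel data models', arXiv:2610.32846.

de Chaisemartin, C. and D'Haultf\oe uille, X. (2020), `Two-way fixed effects estimators with heterogeneous treatment effects', \emph{American Economic Review} 110, 2964--2996.

de Chaisemartin, C., D'Haultf\oe uille, X., Pasquier, F., Sow, D. and Vazquez-Bare, G. (2026), `Difference-in-differences for continuous treatments and instruments with stayers', arXiv:2201.06898.

de Chaisemartin, C., D'Haultf\oe uille, X. and Vazquez-Bare, G. (2024), `Difference-in-difference estimators with continuous treatments and no stayers', \emph{AEA Papers and Proceedings} 114, 610--613.

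Friedman, M. (2003), `The Fed's thermostat', \emph{Wall Street Journal}, August 19.

Graham, B. and Powell, J. (2012), `Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models', \emph{Econometrica} 80, 2105--2152.

Sasaki, Y. and Ura, T. (2021), `Slow movers in panel data', arXiv:2110.12041.

Tropp, J. (2012), `User-friendly tail bounds for sums of random matrices', \emph{Foundations of Computational Mathematics} 12, 389--434.

Tsybakov, A. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.

Whitney, H. (1934), `Differentiable functions defined in closed sets. I', \emph{Transactions of the American Mathematical Society} 36, 369--387.

}

\appendix
\section{Proofs}

\subsection*{Two preliminary lemmas}

Let $\bar\mu$ be the Lebesgue measure if $K=\infty$, and the measure putting mass $1/K$ on each point of $\mathbb Z/K$ otherwise.

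\begin{lem}\label{lem:vol}
\begin{enumerate}
\item Let $y\in\mathcal D$ and $\rho>0$. Then $\mu\{x:0<|x-y|\le\rho\}\le2\rho$. If $\rho\le1$, $\mu\{x:|x-y|\le\rho\}\ge\rho/2$. If $1/K\le\rho\le1/4$, $\mu\{x:\rho\le|x-y|\le2\rho\}\ge\rho/4$.
\item For $u\in(0,1]$, $\bar\mu^{\otimes q}\{x\in[-1,1]^q:0<\prod_i|x_i|\le u\}\le2^qu(1+\log(1/u))^{q-1}$.
\item Under Assumption \ref{A4}, a group's treatments at any $j$ distinct dates have a joint density with respect to $\mu^{\otimes j}$ lying between $\kappa^{-j}$ and $\kappa^j$.
\item With $J\le K+1$ bins, each bin has a $\mu$-measure in $[1/(2J),2/J]$ and a diameter at most $1/J$. The diameter is zero if $J=K+1$.
\end{enumerate}
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:vol}}

Points 1 and 4 are immediate if $K=\infty$. Otherwise, the three sets in point 1 contain respectively at most $2\lfloor\rho K\rfloor$, at least $\lfloor\rho K\rfloor+1$, and at least $\lfloor\rho K\rfloor\ge\rho K/2$ points. Each point has a mass between $1/(2K)$ and $1/K$. A bin contains between $\lfloor(K+1)/J\rfloor$ and $\lceil(K+1)/J\rceil=\lfloor K/J\rfloor+1$ points, which gives point 4.

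\medskip
Minus the logarithm of a product of $q$ independent uniforms has a Gamma$(q,1)$ distribution. Hence, $\{x\in[0,1]^q:\prod_ix_i\le u\}$ has volume $u\sum_{j<q}\log^j(1/u)/j!\le u(1+\log(1/u))^{q-1}$. If $K<\infty$, the cubes $\prod_i(x_i-1/K,x_i]$ attached to the strictly positive grid points of that set are disjoint and contained in it. Summing over signs yields point 2.

\medskip
Finally, the density of $D_{g,t}$ given some earlier treatments is an average of densities given the entire past, so it lies in $[1/\kappa,\kappa]$. Point 3 follows.

\begin{lem}\label{lem:ratio}
Under Assumptions \ref{A1}, \ref{A3}, and \ref{A4}, $c\le E(M)\le1$ and $|\delta-E(N)/E(M)|\le C/G$. Moreover, let $\widehat N$ be any statistic, and let $\check\delta$ be $\widehat N/M$ truncated to $[-B,B]$, with $\check\delta=0$ if $M=0$. Then
$$E\left[(\check\delta-\delta)^2\right]\le C\,E\left[\min\{(\widehat N-E(N))^2,1\}\right]+C/G.$$
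\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:ratio}}

The mean distance between two independent draws from $\mu$ is at least $1/3$, so $E(M)\ge1/(6\kappa^2)$. Also, $|N|\le BM\le B$, $V(N)\le B^2/G$, and $V(M)\le1/G$. Let $\widetilde\delta=N/M$ and $\delta^*=E(N)/E(M)$. Then
$$\widetilde\delta-\delta^*=\frac{N-E(N)-\widetilde\delta\,(M-E(M))}{E(M)}.$$
As $|\widetilde\delta|\le B$, this implies $V(\widetilde\delta)\le C/G$. Taking expectations, $|\delta-\delta^*|=|\text{Cov}(\widetilde\delta,M)|/E(M)\le C/G$.

\medskip
One always has $|\check\delta-\delta^*|\le2B$. If $M\ge E(M)/2$, one also has $|\check\delta-\delta^*|\le C|\widehat N-E(N)|+C|M-E(M)|$. Otherwise, $|M-E(M)|\ge c$. In both cases,
$$(\check\delta-\delta^*)^2\le C\min\{(\widehat N-E(N))^2,1\}+C(M-E(M))^2,$$
and the last claim follows.

\subsection*{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). By Pinsker's inequality, a Kullback-Leibler (KL) divergence of at most $1/50$ implies a total variation distance of at most $1/10$. For point 2, we set $R=1$ in \eqref{eq:h}.

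\subsubsection*{Step 1: the treatments and the shape of the trends}

For a function $\phi$, let $\Gamma_t=G^{-1}\sum_gE[S_{g,t}\phi(D_{g,t-1})]$ for $2\le t\le T$, and let $\Gamma_1=\Gamma_{T+1}=0$. We find $\phi$ with $\|\phi\|_k\le1$, and numbers $\xi_t\in\{-1,0,1\}$ of which at most $R+1$ are non-zero, such that
\begin{equation}\label{eq:sep}
\sum_{t=1}^T\xi_t(\Gamma_t-\Gamma_{t+1})\ge cR.
\end{equation}

For point 2, let $d_0=1/(8\kappa^2)$ and $\phi(d)=\max(d_0-d,0)^k/k!$. For $d\in\mathcal D$ with $d\le d_0$,
$$E(S_{g,t}\mid D_{g,t-1}=d)\ge\kappa^{-1}\mu\{y>d\}-\kappa\mu\{y<d\}\ge\frac1{4\kappa}-\kappa d\ge\frac1{8\kappa}.$$
Moreover, $E[\phi(D_{g,t-1})]\ge\phi(d_0/2)\,d_0/(4\kappa)$ by Lemma \ref{lem:vol}. Therefore,
\begin{equation}\label{eq:Gamma}
\Gamma_t\ge c\quad\text{for }2\le t\le T.
\end{equation}
Taking $\xi_t=1\{t=T\}$ yields \eqref{eq:sep}.

\medskip
For point 1, let $\phi(d)=d-1/2$ and $\gamma=4(1-1/\kappa)$. Let the $\bm D_g$ be i.i.d.\ Markov chains started from $\mu$, with transition density $1+(-1)^b\gamma\phi(x)\phi(y)$ at the dates $t\in(t_{b-1},t_b]$. This density lies in $[1/\kappa,\kappa]$ and preserves $\mu$, so Assumptions \ref{A4} and \ref{A5} hold. In regime $b$, $\Gamma_t=\Gamma^0+(-1)^b\gamma I$, where
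$$\Gamma^0=-\frac12\iint|x-y|\,d\mu(x)d\mu(y)\le-\frac16,\qquad I=\int\phi(x)^2\left[\int\sgn(y-x)\phi(y)\,d\mu(y)\right]d\mu(x).$$
The bracket equals $x(1-x)$ if $K=\infty$, and $(Kx(1-x)+1/2)/(K+1)$ otherwise. So $I$ is positive for each $K$ and tends to $1/120$ as $K\to\infty$. Hence, $I\ge c$. Let $\xi_t=\sgn(\Gamma_t-\Gamma_{t+1})$, which vanishes outside $\{t_0,\dots,t_R\}$. The sum in \eqref{eq:sep} is then at least $1/6+2\gamma I(R-1)\ge cR$.

\subsubsection*{Step 2: the parametric term}

Let $Y_{g,t}(d)=(\pm\sigma/(10\sqrt G)+\zeta_g)d$, where the $\zeta_g$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\bm D$. If necessary, reduce the constant $\sigma/10$ to $B$. Assumptions \ref{A1}-\ref{A3} then hold. The data are a function of $\bm D$ and of the $G$ slopes, so the KL divergence between the two DGPs is at most $1/50$. Their values of $\delta$ are $\pm cG^{-1/2}P(M>0)$, and $P(M>0)\ge E(M)\ge c$.

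\medskip
This proves the theorem if $(R/T)h\le C_0G^{-1/2}$, for any given constant $C_0\ge1$. We now assume that $(R/T)h>C_0G^{-1/2}$, with $C_0$ to be chosen. In particular, $G^{-1/2}\le h\le1$.

\subsubsection*{Step 3: responses that offset the trends}

The construction is in the spirit of Whitney (1934). Fix a group. For each $t$, order the other periods $s_1,s_2,\dots$ by increasing $|D_{g,s}-D_{g,t}|$, breaking ties by date. Let $\Pi_{g,t}=\prod_{i\le q}|D_{g,s_i}-D_{g,t}|$. For each $t$ with $\Pi_{g,t}\ge h$, we build a function $\psi_{g,t}$ equal to one at $D_{g,t}$ and to zero at $D_{g,s}$ for all $s\ne t$.

\medskip
If $T\le k$, let $\psi_{g,t}(d)=\prod_{s\ne t}(d-D_{g,s})/(D_{g,t}-D_{g,s})$. As $q=T-1$, $\|\psi_{g,t}\|_k\le C/\Pi_{g,t}\le C/h$. There are at most $k$ such functions.

\medskip
If $T>k$, then $q=k$. Let $\rho_t=|D_{g,s_k}-D_{g,t}|$, and fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Let
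$$\psi_{g,t}(d)=\chi\left(\frac{d-D_{g,t}}{\rho_t}\right)\prod_{i<k}\frac{d-D_{g,s_i}}{D_{g,t}-D_{g,s_i}}.$$
The product vanishes at the $k-1$ nearest doses, and the first factor vanishes at the remaining ones. On the support, each $|d-D_{g,s_i}|$ is at most $2\rho_t$. By Leibniz's rule, the $j$th derivative is therefore at most $C\rho_t^{k-j}/\Pi_{g,t}\le C/h$ for $0\le j\le k$. Moreover, a point $d$ belongs to at most $2k$ of the supports. Indeed, among the periods with $0\le d-D_{g,t}<\rho_t$, take the one with the lowest dose. The doses of all the others are strictly closer to it than its $\rho_t$, so there are at most $k-1$ others. The same argument applies above $d$.

\medskip
Let $u=c_1h$ for a small constant $c_1$, and let
$$m_{g,t}(d)=u\xi_t\phi(d)-\sum_{s:\,\Pi_{g,s}\ge h}u\xi_s\phi(D_{g,s})\psi_{g,s}(d).$$
Then $\|m_{g,t}\|_k\le Cc_1$. Our two DGPs are $Y_{g,t}(d)=\pm m_{g,t}(d)+\varepsilon_{g,t}$, where the $\varepsilon_{g,t}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\bm D$. They satisfy Assumptions \ref{A1} and \ref{A2}, and Assumption \ref{A3} if $c_1$ is small. By construction,
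\begin{equation}\label{eq:hidden}
m_{g,t}(D_{g,t})=u\xi_t\phi(D_{g,t})1\{\Pi_{g,t}<h\}.
\end{equation}

\subsubsection*{Step 4: the two DGPs are confounded}

If $\Pi_{g,t}<h$, then either $D_{g,t}$ equals another dose of the group, or $q$ of its distances to other doses have a product in $(0,h)$. Hence,
$$\pi:=\max_{g,t}P(\Pi_{g,t}<h)\le C\left(\frac TK+T^qhL\right)\le\frac C{GRh^2}.$$
The first inequality uses a union bound, points 2 and 3 of Lemma \ref{lem:vol}, and $h\ge G^{-1/2}$. The second uses \eqref{eq:h}. By \eqref{eq:hidden}, the KL divergence is at most $2G(R+1)u^2\pi/\sigma^2\le Cc_1^2$. We fix $c_1$ small enough that this is at most $1/50$.

\medskip
Under the first DGP, \eqref{eq:hidden} gives $|E(U)|\le2(R+1)u\pi/T$. Then \eqref{eq:decomp}, a summation by parts, and \eqref{eq:sep} give
$$E(N)=E(U)-\frac uT\sum_{t=1}^T\xi_t(\Gamma_t-\Gamma_{t+1})\le\frac{Ru}T(4\pi-c).$$
Now, $\pi\le C/C_0^2$ and $1/G\le(R/T)h/C_0$. If $C_0$ is large, Lemma \ref{lem:ratio} therefore yields $\delta\le-c(R/T)h\le-c\,r_R/2$. Under the second DGP, $\delta$ takes the opposite value.

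\subsection*{Proof of Theorem \ref{thm:upper}}

As $|\widehat\delta-\delta|\le2B$, we may assume that $G$ is large. Pick a point $d_j$ in each bin $j$, and let $\theta_{t,j}=\lambda_t(d_j)$. Let $\mathcal V=\{z\in\mathbb R^{TJ}:\sum_tz_{t,j}=0\text{ for all }j\}$. This space contains $\nu$ and all the $X_{g,\tau}$. The main step is the following lemma.

\begin{lem}\label{lem:main}
Suppose that Assumptions \ref{A1}-\ref{A4} hold, that $\mathcal A$ is any set of $R+1$ periods, and that $(R/T)h\ge c_0G^{-1/2}$ for a constant $c_0>0$. For $G$ large, there is an event $\mathcal E$ determined by $\bm D$, with $P(\mathcal E^c)\le Ch^2$, on which
$$E\left[(\nu'\widehat\theta-\nu'\theta)^2\,\middle|\,\bm D\right]\le Ch^2RJ\|\nu\|^2$$
for every $\bm D$-measurable $\nu\in\mathcal V$ such that $\nu_{t,j}=0$ for $t\notin\mathcal A$. Here $C$ and the threshold for $G$ may also depend on $c_0$.
\end{lem}
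The proof only uses point 3 of Lemma \ref{lem:vol} for the distribution of the treatments, and it takes all moments of the outcomes given $\bm D$. The lemma thus applies to any sub-panel, with $\bm D$ still denoting the treatments of the full panel.

\subsubsection*{Proof of Lemma \ref{lem:main}}

\emph{(a) Orders of magnitude.} Let $p=1/(Gh^2)$. The condition on $h$, \eqref{eq:h}, and $R\le T$ imply
$$h\ge c_0G^{-1/2},\qquad p\le C,\qquad T^2\le CK,\qquad T^{q+1}\le C\sqrt G.$$
Then $(hT^qL)^3\le T^{2q}L^2/G\le CL^2G^{-1/(q+1)}$. With $\beta=1/(8k(k+1))$ and $G$ large, it follows that
\begin{equation}\label{eq:small}
hT^qL\le G^{-2k\beta}.
\end{equation}
Let $v=p/(RT^n)$. In Case 1, $v=1/K$. In Case 2, $v=hL$, and $h^2\le K/(GRT)$ gives
\begin{equation}\label{eq:grid}
T/K\le p/R=hT^qL.
\end{equation}
Finally, $J\le2/h$, and the bins have diameters at most $h$.

\medskip
\emph{(b) The volume of returns.} Fix a tuple $\tau$. We claim that:
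\begin{itemize}
\item for any value of any one of its $n+1$ treatments, the values of the other $n$ that make $\tau$ a return have a $\mu^{\otimes n}$-measure at most $Cv$;
\item if the treatment held fixed is $D_{g,t}$, that measure is at least $cv$.
\end{itemize}
In Case 1, the measure is $1/(K+1)$ and both claims hold. Consider Case 2.

\medskip
The map from the $n$ free treatments to $(x_1,\dots,x_q)$ sends $\mu^{\otimes q}$ to a measure dominated by $\bar\mu^{\otimes q}$. By point 2 of Lemma \ref{lem:vol}, the returns with $x_1\ne0$ have measure at most $ChL$. Those with $x_1=0$ have measure at most $K^{-1}(2/T)^{q-1}$, which is at most $ChL$ by \eqref{eq:grid}. This proves the first claim.

\medskip
If $q=1$, the second claim follows from point 1 of Lemma \ref{lem:vol}, because $h\le1/T$ by \eqref{eq:small}. If $q\ge2$, let $\rho_l=4^{-l}/T$ for the integers $1\le l\le\beta\log_4G$. By \eqref{eq:small} and \eqref{eq:grid}, $\rho_l\ge G^{-\beta}/T\ge1/K$. For $l_2>\dots>l_q$, consider the set defined by
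$$\rho_{l_i}\le|x_i|\le2\rho_{l_i}\ \text{ for }i\ge2,\qquad|x_1|\le h\Big/\prod_{i\ge2}(2\rho_{l_i}).$$
On that set, \eqref{eq:small} gives $|x_1|\le hT^{q-1}G^{(q-1)\beta}\le G^{-k\beta}|x_2|$. So for $G$ large, all its elements are returns. By point 1 of Lemma \ref{lem:vol}, its measure is at least $8^{1-q}h/2$. These sets are disjoint, and there are at least $cL$ of them. The second claim follows.

\medskip
\emph{(c) A group has few returns.} There are at most $2RT^n$ tuples, so (b) gives $E|\mathcal T_g|\le Cp$. Now condition on values of the treatments in $\tau$ that make it a return. By point 3 of Lemma \ref{lem:vol}, the conditional density of any $k+1$ or fewer other treatments is at most $C$. The tuples disjoint from $\tau$ thus contribute at most $Cp\le C$ returns in expectation.

\medskip
If a return shares a period with $\tau$, all its doses are within $3/T$ of $D_{g,t}$. For $0\le j\le n$, there are at most $CT^j$ tuples with exactly $j$ periods outside $\tau$. Each of them is a return with conditional probability at most $C(6/T+1/K)^j\le CT^{-j}$. The conditional expectation of $|\mathcal T_g|$ is therefore at most $C$. By Jensen's inequality, that of $1/|\mathcal T_g|$ is at least $c$.

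\medskip
\emph{(d) The regression is nearly well specified.} Consider a return with $n\ge2$. The factor $|x_l/(x_l-x_i)|$ is at most $2$ if $l>i$, at most $1$ if $l<i$, and at most $2/\log G$ if $l=1<i$. Also, $a_1=1$ if $n=1$. Hence,
\begin{equation}\label{eq:coef}
|a_1|\le2^k,\qquad|a_i|\le2^k/\log G\ \text{ for }i\ge2.
\end{equation}
Consequently, $\|X_{g,\tau}\|\le C$ and $V(Z_{g,\tau}\mid\bm D)\le C$. By Assumptions \ref{A1} and \ref{A2},
\begin{align*}
E(Z_{g,\tau}\mid\bm D)={}&\Big[m_{g,s_1}(D_{g,t})-\sum_{i=1}^na_im_{g,s_1}(D_{g,s_i})\Big]\\
&+(\lambda_t-\lambda_{s_1})(D_{g,t})-\sum_{i=2}^na_i(\lambda_{s_i}-\lambda_{s_1})(D_{g,s_i}).
\end{align*}
The bracket is a Lagrange interpolation error, so it is at most $B\prod_i|x_i|/n!\le Bh$ in absolute value. Each $\lambda_t-\lambda_s$ is $2B$-Lipschitz on $\mathcal D$, and the bins have diameters at most $h$. Therefore,
\begin{equation}\label{eq:bias}
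|E(Z_{g,\tau}\mid\bm D)-X_{g,\tau}'\theta|\le Ch.
\end{equation}

\emph{(e) The matrix $Q$ is large enough.} Let $z\in\mathcal V$. As $(a+b)^2\ge a^2/2-b^2$,
$$z'Q_gz\ge\sum_{\tau\in\mathcal T_g}\frac{(z'X^0_{g,\tau})^2}{2|\mathcal T_g|}-\sum_{\tau\in\mathcal T_g}(z'X^1_{g,\tau})^2.$$
Each pair $(t,s_1)$ extends to at least $cT^{n-1}$ tuples. By (c), the second claim in (b), and points 3 and 4 of Lemma \ref{lem:vol}, the expectation of the first sum is at least
$$\frac{cT^{n-1}v}J\sum_j\sum_{t\in\mathcal A}\sum_{s=1}^T(z_{t,j}-z_{s,j})^2=\frac{cp}{RTJ}\Big[T\sum_j\sum_{t\in\mathcal A}z_{t,j}^2+(R+1)\|z\|^2\Big].$$
The equality uses $\sum_sz_{s,j}=0$.

\medskip
Turn to the second sum. By \eqref{eq:coef}, $(z'X^1_{g,\tau})^2\le C(\log G)^{-2}\sum_{i\ge2}(z_{s_i,j_i}^2+z_{s_1,j_i}^2)$, where $j_i$ is the bin of $D_{g,s_i}$. By the first claim in (b), $P(\tau\in\mathcal T_g,\,j_i=j)\le Cv/J$. A given period plays the role of a given $s_i$ in at most $2RT^{n-1}$ tuples. The expectation of the second sum is thus at most $C(\log G)^{-2}p\|z\|^2/(TJ)$. For $G$ large, this is less than half of the previous lower bound. Summing over groups,
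\begin{equation}\label{eq:gram}
z'E(Q)z\ge\frac c{h^2}\left[\frac1{RJ}\sum_j\sum_{t\in\mathcal A}z_{t,j}^2+\frac{\|z\|^2}{TJ}\right].
\end{equation}

We now use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider independent positive semi-definite matrices of dimension $d$, with norms at most $b$, whose expectations sum to the identity. The inequality implies that the smallest eigenvalue of their sum is below $1/2$ with probability at most $d\exp(-1/(8b))$. We apply it on $\mathcal V$ to the matrices $E(Q)^{-1/2}Q_gE(Q)^{-1/2}$. By \eqref{eq:gram} and \eqref{eq:small}, their norms are at most $Ch^2TJ\le ChT\le CG^{-2k\beta}$. The dimension is at most $TJ\le CG$. So for $G$ large, with probability at least $1-h^2$,
\begin{equation}\label{eq:half}
z'Qz\ge z'E(Q)z/2\quad\text{for all }z\in\mathcal V.
\end{equation}
Let $G_1$ be the number of groups with a return. By (c), its mean and its variance are at most $CGp=C/h^2$. By Chebyshev's inequality, $G_1\le C/h^2$ with probability at least $1-Ch^2$. Let $\mathcal E$ be the event on which this bound and \eqref{eq:half} both hold.

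\medskip
\emph{(f) Bias and variance.} On $\mathcal E$, $Q^+Q$ is the orthogonal projection onto $\mathcal V$. By \eqref{eq:gram} and \eqref{eq:half}, and because $\nu$ vanishes outside $\mathcal A$,
$$\nu'Q^+\nu=\max_{z\in\mathcal V}\,(2\nu'z-z'Qz)\le Ch^2RJ\|\nu\|^2.$$
Let $w_g=|\mathcal T_g|^{-1}\sum_{\tau\in\mathcal T_g}|\nu'Q^+X_{g,\tau}|$. By Jensen's inequality, $\sum_gw_g^2\le\nu'Q^+\nu$. Independence across groups and Minkowski's inequality within groups give $V(\nu'\widehat\theta\mid\bm D)\le C\sum_gw_g^2$. Finally,
$$\left|E(\nu'\widehat\theta\mid\bm D)-\nu'\theta\right|\le Ch\sum_gw_g\le Ch\Big(G_1\sum_gw_g^2\Big)^{1/2}\le C(\nu'Q^+\nu)^{1/2}.$$
The first inequality uses \eqref{eq:bias} and $\nu'Q^+Q\theta=\nu'\theta$. The second is the Cauchy-Schwarz inequality, and the third uses the bound on $G_1$. The lemma follows.

\subsubsection*{End of the proof of Theorem \ref{thm:upper}}

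If $(R/T)h\ge G^{-1/2}$, set $(T_0,R_0,h_0)=(T,R,h)$, so that there is a single batch. In all cases, we claim that
\begin{equation}\label{eq:T0}
cG^{-1/2}\le(R_0/T_0)h_0\le r_R.
\end{equation}
Only the first inequality needs a proof, and only when $(R/T)h<G^{-1/2}$. One has
$$\frac{R'}{T'}h'=\min\left\{\left(\frac{KR'}{G(T')^3}\right)^{1/2},\ \left(\frac{(R')^2}{G(T')^{q'+3}(\log G)^{q'-1}}\right)^{1/3}\right\},\qquad q'=\min(k,T'-1),$$
and $R'$ is non-decreasing in $T'$. If $T_0>2$, both terms are at least $G^{-1/2}$ at $T'=T_0-1$. At $T'=T_0$, the first term is thus at least $(8G)^{-1/2}$, and this also holds if $T_0=2$. If $T_0\le k+1$, the second term exceeds $G^{-1/2}$ for $G$ large. If $T_0>k+1$, then $q'=k$ at both $T_0-1$ and $T_0$, so the second term is at least $2^{-(k+3)/3}G^{-1/2}$. This proves \eqref{eq:T0}.

\medskip
Lemma \ref{lem:main} therefore applies to each batch $\mathcal B$. Let $\Phi_{\mathcal B}$ be defined as $\Phi$ in \eqref{eq:Phi}, with $R_0$ replacing $R$ and the sum over $b$ restricted to $\mathcal B$. Then $|\Phi_{\mathcal B}|\le2B$ and $\Phi=(R_0/R)\sum_{\mathcal B}\Phi_{\mathcal B}$.

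\medskip
The batch's vector $\nu$ has at most $(R_0+1)J$ non-zero coordinates. In absolute value, each is at most $1/(GR_0)$ times the sum of two counts of the groups lying in a given bin at a given date. Such a count has a second moment at most $C(G/J)^2$. Hence, $E\|\nu\|^2\le C/(R_0J)$. Moreover, $\nu'\theta$ is within $Ch_0$ of an average of $G$ independent variables bounded by $2B$, and that average has expectation $\Phi_{\mathcal B}$. We use Lemma \ref{lem:main} on $\mathcal E$ and the truncation on $\mathcal E^c$. It follows that the batch's estimator of $\Phi_{\mathcal B}$ has a mean squared error at most $Ch_0^2+C/G\le Ch_0^2$.

\medskip
There are at most $2R/R_0$ batches, so Minkowski's inequality gives $E[(\widehat\Phi-\Phi)^2]\le Ch_0^2$. Next, $R/T\le R_0/(T_0-1)\le2R_0/T_0$, and $V(U)\le C/G$ by Assumptions \ref{A1} and \ref{A3}. By \eqref{eq:Phi} and \eqref{eq:T0}, $\widehat N=U-(R/T)\widehat\Phi$ thus satisfies $E[(\widehat N-E(N))^2]\le Cr_R^2$. Lemma \ref{lem:ratio} completes the proof.

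\subsection*{Proof of Corollary \ref{cor}}

The first statement combines point 1 of Theorem \ref{thm:lower} with Theorem \ref{thm:upper}. For point 1, use point 2 of Theorem \ref{thm:lower}, Theorem \ref{thm:upper} with $R=T-1$, and $r_{T-1}\le Tr_1$. Point 2 follows from
$$\sqrt G\,r_R=1+\min\left\{\left(\frac{KR}{T^3}\right)^{1/2},\ \left(\frac{R^2\sqrt G}{T^{q+3}L}\right)^{1/3}\right\}.$$

\subsection*{Proof of Proposition \ref{prop}}

\subsubsection*{The lower bound}

By Step 2 in the proof of Theorem \ref{thm:lower}, we may assume that $\bar h>C_0G^{-1/2}$ for a large constant $C_0$. Then $K\ge C_0^2$ and $\bar hT\le(T^2/G)^{1/3}\le C_0^{-2}$. Let $\phi$ be the function used for \eqref{eq:Gamma}, let $u=c_1\bar h$, and let $\ell_t=u\phi$.

\medskip
We define $m_{g,t}$ and a counter $n_{g,t}$ recursively, starting from $m_{g,1}=0$ and $n_{g,1}=0$. For $t\ge2$, let $y=m_{g,t-1}(D_{g,t-1})+u\phi(D_{g,t-1})$.
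\begin{itemize}
\item If $|D_{g,t}-D_{g,t-1}|\ge\bar h(n_{g,t-1}+1)$, let $m_{g,t}(d)=y(D_{g,t}-d)/(D_{g,t}-D_{g,t-1})$ and $n_{g,t}=0$.
\item Otherwise, let $m_{g,t}(d)=y$ and $n_{g,t}=n_{g,t-1}+1$.
\end{itemize}
In both cases $m_{g,t}(D_{g,t-1})=y$, so Assumption \ref{A6} holds for $c_1$ small. By induction, $|m_{g,t}(D_{g,t})|\le un_{g,t}$ and $\|m_{g,t}\|_k\le c_1$. Given the past, the second case has probability at most $\kappa(1/K+2\bar h(n_{g,t-1}+1))$, which is below $1/2$ if $C_0$ is large. Hence, $P(n_{g,t}=j)\le\kappa(1/K+2\bar h)2^{1-j}$ for $j\ge1$, and $E(n_{g,t})\le E(n_{g,t}^2)\le C(1/K+\bar h)$.

\medskip
As before, let $Y_{g,t}(d)=\pm m_{g,t}(d)+\varepsilon_{g,t}$ with i.i.d.\ normal errors. The KL divergence is at most $CGTu^2(1/K+\bar h)\le Cc_1^2$, which is below $1/50$ for $c_1$ small. Under the first DGP, \eqref{eq:decomp} and \eqref{eq:Gamma} give $E(N)\le Cu(1/K+\bar h)-cu$. If $C_0$ is large, Lemma \ref{lem:ratio} yields $\delta\le-c\,\bar r$. Under the second DGP, $\delta$ takes the opposite value.

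\subsubsection*{The upper bound}

We may assume that $G$ is large. As $T\le G^{1/3}$, $G/J^2\ge G^{1/9}/4$. By Chernoff's inequality and a union bound, the following holds with probability at least $1-1/G$: at every date, each bin contains at most $CG/J$ groups, and between any two consecutive dates at least $cG/J^2$ groups remain in each bin. We work on that event.

\medskip
The bins have diameter zero if $K\le(GT)^{1/3}$, and at most $\bar h$ otherwise. As $\ell_t$ and $m_{g,t}$ are Lipschitz, $|E(\widehat N_0\mid\bm D)-N|\le C\bar h$.

\medskip
Let $W_g$ be the number of dates at which group $g$ remains in its bin. The absolute values of the coefficients of that group's first differences in $\widehat N_0$ sum to at most $C(T+JW_g)/(GT)$. Therefore, $V(\widehat N_0\mid\bm D)\le C(GT)^{-2}\sum_g(T+JW_g)^2$. Given its past, a group remains in its bin with probability at most $2\kappa/J$, so $E(W_g^2)\le C(T/J+T^2/J^2)$. The expectation of the variance bound is thus at most $C/G+CJ/(GT)\le C\bar r^2$. As $V(N)\le B^2/G$, the result follows from Lemma \ref{lem:ratio}.

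\end{document}
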